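# Sharp lower bounds on co-primary power in stepped wedge designs with multivariate continuous outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis-Plourde, Taljaard and Li showed that a multivariate linear mixed model estimates each intervention effect in a stepped wedge trial at least as precisely as a separate analysis of that endpoint. A trial with co-primary endpoints must be significant on all of them, however, so its power also depends on correlations that joint modelling alters. We determine how far the variance comparison extends to power, with variance components treated as known. When the separate analyses have co-primary power of at least 1/2, we find the exact worst-case power of the joint analysis, and it is never smaller. Below 1/2 the guarantee collapses: with enough endpoints, the joint power can be arbitrarily close to zero. We then consider multiplying univariate powers when the between-endpoint covariance components are known only to be nonnegative. For standard designs and one-sided levels up to 5%, the product is a lower bound on the joint power whenever it is at least $1/e$, and this constant is best possible. Finally, under common intracluster correlation coefficients (ICCs) across endpoints and a target power of at least 1/2, inserting lower limits for the between-endpoint covariances into the joint power formula is conservative for all effect sizes if and only if joint modelling gains no precision at those limits. We give a modified calculation that is conservative without this restriction.

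## 1 Introduction

In a stepped wedge cluster randomized trial (SW-CRT), clusters move from control to intervention at randomly assigned times. With one continuous outcome, power is usually calculated from a linear mixed model (LMM) that separates the within-period and between-period intracluster correlation coefficients (ICCs).[1,2] Many trials instead have several co-primary outcomes. These are assessed by the intersection-union test (IU-test), which declares success only if every endpoint is significant.[3]

Yang et al.[4] developed power calculations for co-primary outcomes in parallel-arm cluster trials using a multivariate linear mixed model (MLMM). Davis-Plourde, Taljaard and Li[5] did so for SW-CRTs, and the bivariate model has since been used to design cost-effectiveness trials.[6] Davis-Plourde et al. proved that, under common ICCs across endpoints, the MLMM generally lowers the variance of every effect estimator. This gain is absent from balanced parallel-arm trials. They also observed numerically that high within-period endpoint-specific ICCs, together with low values of the other ICCs, seemed to give conservative sample sizes. They warned that the true relationship might be more complicated.

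Neither finding guarantees power. The MLMM gains precision by removing noise, and removing noise shared by several endpoints makes their tests less likely to succeed together. With three or more endpoints, the MLMM estimators can even be negatively correlated when no ICC is negative.

Classical inequalities do not settle the matter. Slepian's inequality[7] justifies the familiar practice of multiplying univariate powers,[8] but only for nonnegatively correlated statistics. Anderson's inequality[9] compares ordered covariance matrices, but needs a symmetric region. The Landau–Shepp inequality[10] allows asymmetric convex regions, but needs proportional covariance matrices. More recently, Mulgund proved a product bound for $L$ normal statistics whose correlation matrix $R$ satisfies $R\succeq \mathbf 1\mathbf 1^\top/L$,[11] and identified the least favourable correlation matrix overall.[12] Both results concern a common threshold for all the statistics, and neither weighs a loss of correlation against a gain in precision.

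In this article, we resolve that trade-off and show by construction that the resulting bounds cannot be improved. Section 2 describes the joint and separate analyses. Section 3 gives the worst-case power of the joint analysis, the threshold $1/e$ for the product rule, and rules for planning with limits on the ICCs. Section 4 provides numerical illustrations, and Section 5 concludes. The proofs, in the appendices, build on Ehrhard's inequality,[13] a product inequality of Nakamura and Tsuji,[14] and Mulgund's tilting argument.[11]

## 2 Joint and Separate Analyses of Multivariate Outcomes in SW-CRTs

Consider a cross-sectional trial with $I$ clusters, $T$ periods, $N$ subjects per cluster-period and $L\ge2$ endpoints. The MLMM[5] is
$$\boldsymbol Y_{ijk}=\boldsymbol\beta_0+\boldsymbol\beta_j+X_{ij}\boldsymbol\delta+\boldsymbol b_i+\boldsymbol s_{ij}+\boldsymbol\epsilon_{ijk}.$$
Here $X_{ij}$ indicates intervention. The three random terms are independent centred normal vectors with positive definite covariance matrices $\Sigma_b,\Sigma_s,\Sigma_\epsilon$.

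Endpoint $l$ has within-period and between-period ICCs $\rho_0^l$ and $\rho_1^l$. A pair of endpoints has within-period, between-period and intra-subject ICCs $\rho_0^{ll'},\rho_1^{ll'},\rho_2^{ll'}$. If every endpoint has unit total variance, the off-diagonal entries of $\Sigma_b,\Sigma_s,\Sigma_\epsilon$ are $\rho_1^{ll'}$, $\rho_0^{ll'}-\rho_1^{ll'}$ and $\rho_2^{ll'}-\rho_0^{ll'}$. We write $\mathbf I$ for an identity matrix, $\mathbf J$ for a matrix of ones, and $\preceq$ for the positive semidefinite order.

Define
$$A=\Sigma_s+\Sigma_\epsilon/N,\qquad B=A+T\Sigma_b,$$
$$a=\sum_{i,j}(X_{ij}-\bar X_{i\cdot}-\bar X_{\cdot j}+\bar X)^2,\qquad b=T\sum_i(\bar X_{i\cdot}-\bar X)^2 .$$
We assume $a,b>0$. A *standard* design allocates clusters equally to $T-1\ge2$ sequences, one crossing over at each of periods $2,\dots,T$. It has
$$a=\frac{I(T-2)(T+1)}{12(T-1)},\qquad b=\frac{I(T-2)}{12}<a .$$

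The within-cluster and between-cluster least squares estimators of $\boldsymbol\delta$ are independent and unbiased, with covariance matrices $A/a$ and $B/b$. The joint analysis combines them with matrix weights. Its covariance matrix[5] is
$$\Omega=(aA^{-1}+bB^{-1})^{-1}.\tag{1}$$
A separate LMM for endpoint $l$ combines only their $l$-th coordinates. It has variance $v_l=(a/A_{ll}+b/B_{ll})^{-1}$ and gives weight $\pi_l=av_l/A_{ll}\in(0,1)$ to the within-cluster estimator. The $L$ separate estimators therefore have covariance matrix
$$\widetilde\Omega_{ll'}=\pi_l\pi_{l'}\frac{A_{ll'}}a+(1-\pi_l)(1-\pi_{l'})\frac{B_{ll'}}b .\tag{2}$$
The Gauss–Markov theorem gives $\Omega\preceq\widetilde\Omega$, whether or not the ICCs are common across endpoints.

Throughout, variance components are treated as known, which is the large-sample form of the power formula in reference 5. Fix a one-sided level $\alpha<1/2$ and put $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ and $\phi$ denote the standard normal distribution function and density. For effects $\delta_l>0$, the IU-test has power
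$$\psi(\boldsymbol\delta,\Omega)=\Pr\big(X_l\le\delta_l-z\,\Omega_{ll}^{1/2}\text{ for all }l\big),\qquad \boldsymbol X\sim\mathcal N(\boldsymbol 0,\Omega).\tag{3}$$
We compare the joint power, the power of the separate analyses, and the product of the univariate powers:
$$\psi_J=\psi(\boldsymbol\delta,\Omega),\qquad \psi_S=\psi(\boldsymbol\delta,\widetilde\Omega),\qquad \psi_0=\prod_{l=1}^L\Phi(\delta_l/v_l^{1/2}-z).$$

## 3 Design Considerations: Lower Bounds on Power

### 3.1 From Variance to Power

We begin with a comparison that applies to any two ordered covariance matrices (proof in Appendix A).

**Lemma 1.** *Let $\Omega\preceq\Omega'$ be positive definite, and put $\kappa=\min_l(\Omega'_{ll}/\Omega_{ll})^{1/2}$. If $\psi(\boldsymbol\delta,\Omega')\ge1/2$, then*
$$z+\Phi^{-1}\{\psi(\boldsymbol\delta,\Omega)\}\ \ge\ \kappa\,\big[z+\Phi^{-1}\{\psi(\boldsymbol\delta,\Omega')\}\big].$$
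*In particular, $\psi(\boldsymbol\delta,\Omega)\ge\psi(\boldsymbol\delta,\Omega')$.*

The following theorem shows that both the bound and the threshold are exact within the MLMM (proof in Appendix A).

**Theorem 1.** *(a) Fix any design and covariance components, and let $\kappa=\min_l(v_l/\Omega_{ll})^{1/2}\ge1$. For every $p\in[1/2,1)$,*
$$\inf_{\boldsymbol\delta:\ \psi_S=p}\psi_J=\Phi\big[\kappa\{z+\Phi^{-1}(p)\}-z\big]\ \ge\ p .\tag{4}$$

*(b) Fix any design, any $p\in(0,1/2)$, and endpoint-specific ICCs $0<\rho_1<\rho_0<1$ shared by all endpoints. There is a sequence of models with $L\to\infty$ along which $\psi_S=p$ and $\psi_J\to0$. In each model the effects are equal and positive, and so are all the between-endpoint ICCs.*

Expression (4) is the power that a single endpoint with power $p$ would have if its standard error were divided by $\kappa$. At conventional power targets, the smallest endpoint-specific precision gain is therefore passed on in full, whatever happens to the correlations. Under common ICCs, $\kappa^2$ is the ratio of the two closed-form variances in Theorem 1 of reference 5.

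Part (b) shows where the variance comparison stops being informative about power. Over all models and all $L$, the worst-case joint power given $\psi_S=p$ equals $p$ for $p\ge1/2$ and zero for $p<1/2$.

### 3.2 Unknown Between-Endpoint ICCs

Between-endpoint ICCs are often unavailable at the design stage, and the product $\psi_0$ needs none of them. Suppose only that
$$0\le\rho_1^{ll'}\le\rho_0^{ll'}\le\rho_2^{ll'}\qquad(l\ne l').\tag{5}$$
This adds nonnegativity to the ordering assumed in reference 5. It says that $\Sigma_b,\Sigma_s,\Sigma_\epsilon$ have no negative entries.

For $L=2$, formula (1) then gives $\Omega_{12}\ge0$, so Slepian's inequality and $\Omega_{ll}\le v_l$ yield $\psi_J\ge\psi_0$. For $L\ge3$, the matrix $\Omega$ can have negative entries (Appendix B.5), and this argument fails. The product rule nevertheless remains valid down to a sharp threshold (proof in Appendix B).

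**Theorem 2.** *(a) Assume (5). For every design and every $L$, we have $\psi_J\ge\psi_0$ whenever $\psi_0\ge1/2$. If $\alpha\le0.05$ and $b\le a$, as in every standard design, then*
$$\psi_J\ge\psi_0\qquad\text{whenever}\qquad\psi_0\ge 1/e .$$

*(b) For every design, every $\alpha<1/2$ and every $p\in(0,1/e)$, there are an $L$, ICCs satisfying (5), and positive effects for which $\psi_J<\psi_0=p$.*

The constant has a simple interpretation. With many independent endpoints that each rarely fail, $\psi_0$ is about $e^{-\lambda}$, where $\lambda$ is the expected number of failures. For a small amount of borrowing, the benefit of smaller variances is proportional to $\lambda$, while the cost of negative correlation is proportional to $\lambda^2$. The two balance at $\lambda=1$. Theorem 2 shows that unequal effects and large amounts of borrowing cannot make the threshold worse.

### 3.3 Planning with Limits on the ICCs

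An investigator may have nonzero lower limits for the dependence between endpoints. We say that the true model *exceeds* a planning model if their matrices $A$ and $B$ have the same diagonals, and each off-diagonal entry is at least as large in the true model.

Raising any between-endpoint covariance component has this effect. So does raising $\rho_2^{ll'}$, or raising $\rho_0^{ll'}$ with the ratio $\rho_1^{ll'}/\rho_0^{ll'}$ fixed in $[0,1-1/N]$. Raising $\rho_1^{ll'}$ alone does not, because it lowers $A_{ll'}$.

Under common ICCs we follow reference 5, writing $\rho_0,\rho_1$ for the endpoint-specific values, $\rho_{00},\rho_{11},\rho_2$ for the between-endpoint values, and
$$\lambda_2=1+(N-1)\rho_0-N\rho_1,\qquad \lambda_3=\lambda_2+TN\rho_1,$$
$$\tau_2=\rho_2+(N-1)\rho_{00}-N\rho_{11},\qquad \tau_3=\tau_2+TN\rho_{11}.$$
Joint modelling then gains no precision exactly when $\tau_2\lambda_3=\tau_3\lambda_2$. The same condition decides whether lower limits are safe (proof in Appendix C).

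**Theorem 3.** *Fix a target power $p\in[1/2,1)$.*

*(a) If the true model exceeds the planning model and $\psi_S^{\rm plan}\ge p$, then $\psi_J^{\rm true}\ge p$.*

*(b) Suppose that the planning model has common ICCs. The implication*
$$\psi_J^{\rm plan}\ge p\ \Longrightarrow\ \psi_J^{\rm true}\ge p$$
*holds for all effects and all true models exceeding it if and only if the planning values satisfy $\tau_2\lambda_3=\tau_3\lambda_2$. Otherwise it fails at arbitrarily close true models with common ICCs, none of them below its planning value.*

*(c) If each $\rho_0^l$ is planned at or above its true value, and the other ICCs and total variances are correct, then $\psi_J^{\rm plan}\ge p$ implies $\psi_J^{\rm true}\ge p$.*

Part (c) proves the pattern that Davis-Plourde et al. observed for within-period ICCs. Part (b) shows that, under common ICCs, their pattern for between-endpoint ICCs fails for some effects wherever their variance gain is strict. Part (a) supplies the remedy: insert the lower limits into (2) rather than (1), even if the trial will be analyzed with the MLMM.

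### 3.4 Extensions to Closed-Cohort and Other Designs

A closed-cohort design adds a subject effect with covariance matrix $\Sigma_\gamma$. Formulas (1) and (2) then hold with $B=A+T(\Sigma_b+\Sigma_\gamma/N)$. Theorems 1(a), 2(a) and 3(a) hold with the same proofs, provided (5) is replaced by nonnegativity of the entries of all four covariance matrices.

Theorem 1(a) uses only normality and $\Omega\preceq\widetilde\Omega$. It therefore also applies to generalized least squares under unequal cluster sizes or decaying correlations.

Lemma 1 can compare designs as well. An equally allocated parallel design with the same $I,T,N$ has covariance matrix $4B/(IT)$. For a standard stepped wedge design, $r^*=2(T-1)/(T-2)$ satisfies $ar^*+b=IT/4$. By (1), if $B\succeq r^*A$, the stepped wedge meets every power target of at least 1/2 that the parallel design meets. The reverse holds if $B\preceq r^*A$.

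## 4 Numerical Illustrations

The values below are evaluations of the formulas with $\alpha=0.05$, $I=16$ and $T=5$, so that $a=6$ and $b=4$.

**The shared decision-making example.** Reference 5 plans a trial with $N=12$, standardized effects $(0.30,0.35)$, within-period ICCs $(0.006,0.029)$ and between-period ICCs $(0.00002,0.0068)$. The univariate powers are 93.8% and 94.8%. Hence $\psi_J\ge\psi_0=88.9\%$ for all between-endpoint ICCs satisfying (5). The 86.3% reported there uses a multivariate $t$ reference distribution and is not directly comparable.

**Lower limits that overstate power.** Take $L=2$, $N=20$, unit variances, $\boldsymbol\delta=(0.21,0.50)^\top$, $\rho_0=0.025$, $\rho_1=0.02$ and $\rho_2=0.8$.

| Calculation | $(\rho_{00},\rho_{11})$ | $(\tau_2,\tau_3)$ | Variance | Power |
|---|---|---|---|---|
| Planned with (1) | (0, 0) | (0.80, 0.80) | 0.00697 | 80.8% |
| Planned with (2) | (0, 0) | (0.80, 0.80) | 0.00727 | 79.4% |
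| True, joint analysis | (0.020, 0.016) | (0.86, 2.46) | 0.00727 | 79.4% |

Setting the two uncertain ICCs to zero in (1) credits the trial with precision that it does not have. The error is modest here, and (2) avoids it.

**A reversal with eight endpoints.** Condition (B6) in Appendix B holds for $n=7$ and $u=0.7$. Thus eight endpoints suffice for $\psi_J<\psi_0\le\psi_S$ at $\psi_0=\Phi(0.7)^7\approx14\%$.

## 5 Discussion

With known variance components and conventional power targets, the precision gained by joint modelling always carries over to co-primary power. Under (5), univariate calculations alone give a valid sample size for any number of endpoints. The examples show that neither statement follows from efficiency alone: the first fails below 1/2 and the second below $1/e$. In planning, the gain should not be counted on when it rests on lower limits for the between-endpoint ICCs.

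Our results have several limitations. They do not account for estimating the variance components or for small-sample degrees of freedom. The construction in Theorem 1(b) converges slowly and needs far more endpoints than a trial would use, and we have not determined the thresholds for each fixed $L$. If $b>a$ or $\alpha>0.05$, we have shown only that the threshold for the product rule lies between $1/e$ and $1/2$. Finally, we offer no rule for the between-period endpoint-specific ICC, whose effect is not monotone even with one endpoint.[15]

## Appendix A: Proofs of Lemma 1 and Theorem 1

We use two classical results.

- *Slepian's inequality.*[7] For a centred normal vector with fixed variances, $\Pr(\boldsymbol X\le\boldsymbol u)$ does not decrease when the covariances are raised.
- *Ehrhard's inequality.*[13] For a Gaussian measure $\gamma$, convex sets $C_1,C_2$ and $0<\lambda<1$,
$$\Phi^{-1}[\gamma\{\lambda C_1+(1-\lambda)C_2\}]\ge\lambda\Phi^{-1}\{\gamma(C_1)\}+(1-\lambda)\Phi^{-1}\{\gamma(C_2)\}.$$

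Below, $Z$ is a standard normal variable independent of everything else.

### A.1 Proof of Lemma 1

Let $\sigma_l^2=\Omega_{ll}$, $\sigma_l'^2=\Omega'_{ll}$ and $s_l=(\sigma_l'^2-\sigma_l^2)^{1/2}$. Let $\boldsymbol X\sim\mathcal N(\boldsymbol 0,\Omega)$. Ehrhard's inequality, applied to orthants, shows that
$$G(\boldsymbol y)=\Phi^{-1}\{\Pr(\boldsymbol X\le \boldsymbol y)\}$$
is concave. It is also finite, smooth and increasing in each coordinate. Put $\boldsymbol u=\boldsymbol\delta-z\boldsymbol\sigma$, $x=G(\boldsymbol u)$ and $\boldsymbol\xi=\nabla G(\boldsymbol u)\ge\boldsymbol 0$. Then
$$G(\boldsymbol y)\le x+\boldsymbol\xi^\top(\boldsymbol y-\boldsymbol u).\tag{A1}$$

The union bound gives
$$1-\Pr(\boldsymbol X\le\boldsymbol u+r\boldsymbol\sigma)\le L\,\Phi\big(-r-\min_lu_l/\sigma_l\big),$$
so $\liminf_{r\to\infty}G(\boldsymbol u+r\boldsymbol\sigma)/r\ge1$. By (A1), $\boldsymbol\xi^\top\boldsymbol\sigma\ge1$. Since $\sigma_l'\ge\kappa\sigma_l$, it follows that
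$$\boldsymbol\xi^\top(\boldsymbol\sigma'-\boldsymbol\sigma)\ge\kappa-1,\qquad 1+(\boldsymbol\xi^\top\boldsymbol s)^2\ge\kappa^2.\tag{A2}$$

Because $\Omega'-\Omega\succeq0$, we have $\Omega'_{ll'}\le\Omega_{ll'}+s_ls_{l'}$, with equality on the diagonal. Slepian's inequality and (A1) give
$$\begin{aligned}\psi(\boldsymbol\delta,\Omega')&\le\Pr(\boldsymbol X+\boldsymbol sZ\le\boldsymbol\delta-z\boldsymbol\sigma')\\
&\le \mathbb E\,\Phi\{x-z\boldsymbol\xi^\top(\boldsymbol\sigma'-\boldsymbol\sigma)-\boldsymbol\xi^\top\boldsymbol s\,Z\}
=\Phi\left[\frac{x-z\boldsymbol\xi^\top(\boldsymbol\sigma'-\boldsymbol\sigma)}{\{1+(\boldsymbol\xi^\top\boldsymbol s)^2\}^{1/2}}\right].\end{aligned}$$
By assumption, $x'=\Phi^{-1}\{\psi(\boldsymbol\delta,\Omega')\}\ge0$. Hence (A2) yields $x\ge z(\kappa-1)+\kappa x'$. ∎

### A.2 Proof of Theorem 1

*Part (a).* Lemma 1 with $\Omega'=\widetilde\Omega$ gives the lower bound. Let endpoint $l$ attain $\kappa$. Send the other effects to infinity, adjusting $\delta_l$ to keep $\psi_S=p$. Then $\delta_l\to v_l^{1/2}\{z+\Phi^{-1}(p)\}$, and $\psi_J$ tends to the value in (4).

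*Part (b).* Take unit total variances, put $\theta=(\log L)^{-1/2}$, and set every between-endpoint ICC equal to $\theta/T$. For large $L$, all three covariance components are positive definite, and
$$A=A_0\mathbf I,\qquad B=B_0\mathbf I+\theta(\mathbf J-\mathbf I),$$
where $0<A_0<B_0$ do not depend on $L$. The function
$$f(y)=(a/A_0+b/y)^{-1}\tag{A3}$$
is increasing, strictly concave and bounded by $A_0/a$. Put $v=f(B_0)$ and $c=f'(B_0)=bv^2/B_0^2$. Formulas (2) and (1) give
$$\widetilde\Omega=(v-c\theta)\mathbf I+c\theta\mathbf J,\qquad \Omega=f(B_0-\theta)\mathbf I+d_L\mathbf J,$$
where
$$0\le d_L=\frac{f\{B_0+(L-1)\theta\}-f(B_0-\theta)}L\le \frac{A_0}{aL}.$$

Let $M_L$ be the maximum of $L$ independent standard normal variables, with median $\mu_L$. The Gumbel limit for normal maxima gives $\mu_L=O(1/\theta)$ and $M_L=\mu_L+O_P(\theta)$. With a common effect $\delta$, we have $\psi_S=\Pr(Q_S\le\delta)$ and $\psi_J=\Pr(Q_J\le\delta)$, where
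$$Q_S=(v-c\theta)^{1/2}M_L+(c\theta)^{1/2}Z+zv^{1/2},$$
$$Q_J=f(B_0-\theta)^{1/2}M_L+d_L^{1/2}Z+z\,\Omega_{11}^{1/2}.$$
Let $\delta^*=(v-c\theta)^{1/2}\mu_L+zv^{1/2}$. Since $f(B_0-\theta)=v-c\theta+O(\theta^2)$ and $\Omega_{11}=v+O(\theta)$,
$$Q_S=\delta^*+(c\theta)^{1/2}Z+O_P(\theta),\qquad Q_J=\delta^*+O_P(\theta).$$
Choose $\delta$ as the $p$-quantile of $Q_S$. Then $\psi_S=p$ and
$$\delta=\delta^*+(c\theta)^{1/2}\{\Phi^{-1}(p)+o(1)\},$$
which is positive for large $L$. As $\Phi^{-1}(p)<0$ and $\theta=o(\theta^{1/2})$, we obtain $\psi_J\to0$. ∎

## Appendix B: Proof of Theorem 2

Under (5), the entries of $A$, $B$ and $\widetilde\Omega$ are nonnegative. Slepian's inequality gives $\psi_S\ge\psi_0$, so the claim for $\psi_0\ge1/2$ follows from Lemma 1. In Sections B.1–B.4 we assume $b\le a$ and $\alpha\le0.05$, so that $z\ge3/2$.

### B.1 Two properties of the joint covariance matrix

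Rescale the endpoints so that every $v_l=1$, which changes none of the powers. Put $\sigma_l=\Omega_{ll}^{1/2}\le1$ and $s_l=(1-\sigma_l^2)^{1/2}$. For every $\boldsymbol h\ge\boldsymbol 0$,
$$\|\boldsymbol h\|^2-\boldsymbol h^\top\Omega\boldsymbol h\le\Big(\sum_ls_lh_l\Big)^2,\tag{B1}$$
$$\boldsymbol h^\top\Omega\boldsymbol h\ge\tfrac12\|\boldsymbol h\|^2.\tag{B2}$$
For (B1), note that $\boldsymbol h^\top\widetilde\Omega\boldsymbol h\ge\|\boldsymbol h\|^2$, and that $\widetilde\Omega-\Omega$ is positive semidefinite with diagonal entries $s_l^2$. For (B2), $B\succeq A$ gives $\Omega\succeq A/(a+b)$. Moreover, $\boldsymbol h^\top A\boldsymbol h\ge\sum_lA_{ll}h_l^2\ge a\|\boldsymbol h\|^2$, and $a/(a+b)\ge1/2$.

### B.2 Scalar inequalities

The map $t\mapsto\phi(t)/\Phi(t)$ is a decreasing bijection from $\mathbb R$ to $(0,\infty)$. Let $t(x)$ be its inverse, and define the following functions of $x>0$:
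$$k=x+t,\qquad w=xk,\qquad K=z+k,\qquad g=-\log\Phi(t)-x^2/2,\qquad H=g+xK .$$

The variable $Y=t-Z$, conditioned on $Z\le t$, is nonnegative. Integration by parts gives its first three moments:
$$\mu_1=k,\qquad\mu_2=tk+1,\qquad\mu_3=t\mu_2+2k.$$
Its variance is $1-w$, so $k>0$ and $0<w<1$. Differentiation gives
$$t'=-1/w,\qquad k'=-(1-w)/w,\qquad g'=-xk'=(1-w)/k,\qquad H'=K.$$
As $x\downarrow0$, we have $g\to0$, $H\to0$ and $K\to\infty$. Setting $H(0)=0$ makes $H$ continuous, increasing and concave on $[0,\infty)$. Tangent lines near zero show that, for each $\varepsilon>0$, there is a constant $C_\varepsilon$ with
$$H(x)\le\varepsilon+C_\varepsilon x.\tag{B3}$$

**Lemma 2.** *If $z\ge3/2$, then for all $x>0$,*
$$g'(x)\le\tfrac25H'(x),\qquad \frac{x}{K(x)}\le g(x)+\tfrac3{20}x^2 .$$

*Proof.* The Cauchy–Schwarz inequality gives $\mu_2^2\le\mu_1\mu_3=(\mu_2-1)\mu_2+2k^2$. Thus $\mu_2\le2k^2$, or $1-w\le k^2$, which is Sampford's inequality.[16] The first claim follows from
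$$g'\le\min(k,1/k)\le\tfrac25\big(\tfrac32+k\big).$$

The function $wk=xk^2$ tends to zero at both ends of $(0,\infty)$. At its maximum, $k^2+2xkk'=0$, that is, $w=1-k^2/2$. Hence, for every $x$,
$$wk\le\max_{y>0}(y-y^3/2)=(2/3)^{3/2}<0.55 .$$
It follows that
$$\begin{aligned}kK\,\frac{d}{dx}\Big(g+\tfrac3{20}x^2-\frac xK\Big)&=(1-0.7w)K-k-\frac{1-w}K\\&=(0.3z-0.7wk)+(1-w)\Big(0.7z-\frac1K\Big)>0 .\end{aligned}$$
The function being differentiated tends to zero as $x\downarrow0$, which proves the second claim. ∎

### B.3 A variational lower bound

The next lemma is a special case of the centred Gaussian correlation inequality of Nakamura and Tsuji;[14] see also Mulgund.[11] Neither the lemma nor the doubling argument is new, and we include the proof for completeness.

**Lemma 3.** *Let $\boldsymbol Y$ be a nonsingular centred normal vector with unit variances. Let $f_1,\dots,f_L$ be bounded nonnegative log-concave functions with $\mathbb Ef_l(Z)>0$ and $\mathbb E\{Zf_l(Z)\}=0$. Then $\mathbb E\prod_lf_l(Y_l)\ge\prod_l\mathbb Ef_l(Z)$.*

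*Proof.* Normalize so that $\mathbb Ef_l(Z)=1$, and write $P(f)=\mathbb E\prod_lf_l(Y_l)$. Define
$$(\mathcal Df_l)(y)=\mathbb E\Big\{f_l\Big(\frac{y+Z}{\sqrt2}\Big)f_l\Big(\frac{y-Z}{\sqrt2}\Big)\Big\}.$$
This function is bounded, and it is log-concave because marginals of log-concave functions are log-concave. Also, $\phi\,\mathcal Df_l$ is the density of $2^{-1/2}$ times the sum of two independent variables with density $\phi f_l$.

Take an independent copy $\boldsymbol Y'$ of $\boldsymbol Y$. Then $\boldsymbol U=(\boldsymbol Y+\boldsymbol Y')/\sqrt2$ and $\boldsymbol V=(\boldsymbol Y-\boldsymbol Y')/\sqrt2$ are again independent copies. Given $\boldsymbol U$, the product $f_l(Y_l)f_l(Y_l')$ is an even log-concave function of $V_l$, so its upper level sets are symmetric intervals. Šidák's inequality[17] states that
$$\Pr(|V_l|\le c_l\text{ for all }l)\ge\prod_l\Pr(|V_l|\le c_l).$$
Integrating over the levels, and then over $\boldsymbol U$, gives $P(f)^2\ge P(\mathcal Df)$. Hence $P(f)^{2^j}\ge P(\mathcal D^jf)$ for all $j$.

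Each $\phi f_l$ is a bounded density with mean zero and finite variance. By the local limit theorem for such densities,[18] $\phi\,\mathcal D^jf_l$ converges pointwise to a normal density. Fatou's lemma gives $\liminf_jP(\mathcal D^jf)>0$, and therefore $P(f)\ge1$. ∎

For $\boldsymbol h\ge\boldsymbol 0$, define
$$F_\Omega(\boldsymbol h)=\boldsymbol h^\top\boldsymbol\delta+\tfrac12\boldsymbol h^\top\Omega\boldsymbol h-\sum_lH(\Omega_{ll}^{1/2}h_l),\qquad M(\boldsymbol\delta,\Omega)=\min_{\boldsymbol h\ge\boldsymbol 0}F_\Omega(\boldsymbol h).$$
The function $F_\Omega$ is strictly convex and, by (B3), tends to infinity with $\|\boldsymbol h\|$. Its minimizer $\boldsymbol h$ has positive coordinates because $H'(0+)=\infty$. With $m_l=\sigma_lh_l$, the first-order conditions are
$$\delta_l+(\Omega\boldsymbol h)_l=\sigma_lK(m_l).\tag{B4}$$
Multiplying by $h_l$, summing and substituting into $F_\Omega$ gives
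$$M(\boldsymbol\delta,\Omega)=-\tfrac12\boldsymbol h^\top\Omega\boldsymbol h-\sum_lg(m_l).\tag{B5}$$

The following step applies Mulgund's tilting idea[11] with unequal thresholds.

**Lemma 4.** *We have $\log\psi(\boldsymbol\delta,\Omega)\ge M(\boldsymbol\delta,\Omega)$ and $M(\boldsymbol\delta,\mathbf I)=\sum_l\log\Phi(\delta_l-z)$.*

*Proof.* Shift the normal vector in (3) by $\Omega\boldsymbol h$ and use (B4). This gives
$$\psi(\boldsymbol\delta,\Omega)=e^{-\boldsymbol h^\top\Omega\boldsymbol h/2}\ \mathbb E\prod_lf_l(X_l/\sigma_l),\qquad f_l(y)=e^{m_ly}\,\mathbb 1\{y\le k(m_l)\}.$$
Each $f_l$ is bounded and log-concave. With $t_l=t(m_l)$,
$$\mathbb Ef_l(Z)=e^{m_l^2/2}\Phi(t_l)=e^{-g(m_l)},\qquad \mathbb E\{Zf_l(Z)\}=e^{m_l^2/2}\{m_l\Phi(t_l)-\phi(t_l)\}=0 .$$
Lemma 3 and (B5) give the first claim. When $\Omega=\mathbf I$, (B4) reads $t(h_l)=\delta_l-z$, and (B5) gives the second. ∎

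### B.4 Proof of the bound at $1/e$

We first show that, for any $\boldsymbol\delta$,
$$M(\boldsymbol\delta,\Omega)\ge-1\quad\Longrightarrow\quad M(\boldsymbol\delta,\Omega)\ge M(\boldsymbol\delta,\mathbf I).\tag{$*$}$$
Let $\boldsymbol h$ minimize $F_\Omega$, and put
$$\Delta=\sum_l\{H(h_l)-H(m_l)\},\qquad D=\|\boldsymbol h\|^2-\boldsymbol h^\top\Omega\boldsymbol h .$$
Since $F_\Omega(\boldsymbol h)-F_{\mathbf I}(\boldsymbol h)=\Delta-D/2$, it suffices to prove $D\le2\Delta$.

Suppose that $D>2\Delta$. By (B2), $D\le\|\boldsymbol h\|^2/2$, so $\Delta<\|\boldsymbol h\|^2/4$. The hypothesis of $(*)$, together with (B5) and (B2), gives $\sum_lg(m_l)\le1-\|\boldsymbol h\|^2/4$. The first inequality of Lemma 2 then yields
$$\sum_lg(h_l)\le\sum_lg(m_l)+\tfrac25\Delta\le1-\tfrac3{20}\|\boldsymbol h\|^2 .$$
The second inequality of Lemma 2 now gives $\sum_lh_l/K(h_l)\le1$. Using in turn (B1), the Cauchy–Schwarz inequality, the bound $s_l^2\le2(1-\sigma_l)$ and the concavity of $H$, we obtain
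$$D\le\Big(\sum_ls_lh_l\Big)^2\le\sum_ls_l^2h_lK(h_l)\le2\sum_l(h_l-m_l)K(h_l)\le2\Delta .$$
This contradiction proves $(*)$.

Now let $\psi_0\ge1/e$, and suppose that $M(\boldsymbol\delta,\Omega)<\log\psi_0$. The function $r\mapsto M(\boldsymbol\delta+r\mathbf 1,\Omega)$ is finite and concave, hence continuous. It is at most zero and, by (B3), tends to zero as $r\to\infty$. It therefore equals $\log\psi_0\in[-1,0)$ at some $r>0$. Applying $(*)$ at $\boldsymbol\delta+r\mathbf 1$ gives
$$\log\psi_0\ge\sum_l\log\Phi(\delta_l+r-z)>\log\psi_0,$$
which is impossible. By Lemma 4, $\log\psi_J\ge M(\boldsymbol\delta,\Omega)\ge\log\psi_0$. This proves part (a). ∎

### B.5 Sharpness

Fix $p<1/e$. Define $u$ by $\Phi(u)^n=p$, and put $x=\phi(u)/\Phi(u)$. As $n\to\infty$, we have $u\to\infty$ and $nx\sim u\log(1/p)$. We can therefore fix $n$ with $u>0$ and
$$(n-1)x>u+z.\tag{B6}$$

Take $L=n+1$. Let $\boldsymbol e=(1,\dots,1,0)^\top/\sqrt n$, and let $\boldsymbol e_L$ be the last coordinate vector. Start from independent endpoints with identical variance components, and add a small positive covariance between the last cluster effect and each of the others. Then
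$$A=A_0\mathbf I,\qquad B=B_0\mathbf I+\theta(\boldsymbol e\boldsymbol e_L^\top+\boldsymbol e_L\boldsymbol e^\top).$$
For small $\theta>0$, this is a valid model satisfying (5).

The eigenvalues of $B$ are $B_0\pm\theta$ along $\boldsymbol e\pm\boldsymbol e_L$, and $B_0$ in the remaining directions. With $f$ as in (A3) and $v=f(B_0)$, the leading $n\times n$ block of $\Omega$ is
$$v(\mathbf I-\varepsilon\mathbf J),\qquad \varepsilon=\frac{2v-f(B_0+\theta)-f(B_0-\theta)}{2nv}.$$
Strict concavity gives $\varepsilon>0$, and $\varepsilon\to0$ as $\theta\to0$. The first $n$ joint estimators are thus negatively correlated. This calculation holds for every $n\ge2$.

Give these $n$ endpoints the effect $v^{1/2}(u+z)$, and let $q(\varepsilon)$ be the probability that all $n$ of their tests reject. This is a standard normal orthant probability with common correlation $-\varepsilon/(1-\varepsilon)$ and common threshold $(u+z)(1-\varepsilon)^{-1/2}-z$. The derivative of a normal distribution function in a correlation equals its mixed second derivative in the two corresponding thresholds. Hence $q(0)=p$ and, by (B6),
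$$q'(0)=p\,\frac{nx}2\{u+z-(n-1)x\}<0 .$$

Fix $\theta$ small enough that $q(\varepsilon)<p$. By continuity, this inequality persists when $u$ is replaced by a slightly larger $u'$. Choose $\delta_L$ to give the last endpoint univariate power $p/\Phi(u')^n$. This power is close to one, so $\delta_L>0$. Then $\psi_0=p$ and $\psi_J<p$. ∎

## Appendix C: Proof of Theorem 3

*Part (a).* The weights in (2) are positive and depend only on the diagonals of $A$ and $B$. The true $\widetilde\Omega$ therefore has the planned diagonal, and its off-diagonal entries are no smaller than planned. Slepian's inequality and Lemma 1 give
$$\psi_J^{\rm true}\ge\psi_S^{\rm true}\ge\psi_S^{\rm plan}\ge p.$$

*Part (b).* If $\tau_2\lambda_3=\tau_3\lambda_2$, the planned $B$ is a multiple of the planned $A$. Then $\Omega=\widetilde\Omega$ in the planning model, and part (a) applies.

For the converse, scale the endpoints to unit total variance. The eigenvalues of $A$ along $\mathbf 1$ and orthogonal to it are
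$$A_+=\{\lambda_2+(L-1)\tau_2\}/N,\qquad A_-=(\lambda_2-\tau_2)/N.$$
The eigenvalues $B_\pm$ of $B$ are obtained by using $\lambda_3,\tau_3$ instead. The ratios $r_\pm=B_\pm/A_\pm$ exceed one, and they are equal exactly when $\tau_2\lambda_3=\tau_3\lambda_2$. By (1),
$$\Omega_{11}=\frac1L\Big(\frac a{A_+}+\frac b{B_+}\Big)^{-1}+\frac{L-1}L\Big(\frac a{A_-}+\frac b{B_-}\Big)^{-1}.$$

Adding $\varepsilon(\mathbf J-\mathbf I)$ to $\Sigma_b$ raises all three between-endpoint ICCs. Adding it to $\Sigma_\epsilon$ raises only $\rho_2$. For small $\varepsilon>0$, either change gives a valid model with common ICCs that exceeds the planning model. The respective derivatives of $\Omega_{11}$ at $\varepsilon=0$ are
$$\frac{T(L-1)}L\{\varphi_1(r_+)-\varphi_1(r_-)\},\qquad \frac{L-1}{NL}\{\varphi_2(r_+)-\varphi_2(r_-)\},$$
where
$$\varphi_1(r)=\frac b{(ar+b)^2},\qquad\varphi_2(r)=\frac{ar^2+b}{(ar+b)^2}.$$
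The function $\varphi_1$ is strictly decreasing, whereas $\varphi_2'(r)=2ab(r-1)/(ar+b)^3>0$ for $r>1$. If $r_+\ne r_-$, one of the two changes therefore strictly increases $\Omega_{11}$. Take that model as the truth.

Send $\delta_2,\dots,\delta_L$ to infinity, adjusting $\delta_1$ to keep $\psi_J^{\rm plan}=p$. Then
$$\psi_J^{\rm true}\to\Phi\Big[\big(\Omega_{11}^{\rm plan}/\Omega_{11}^{\rm true}\big)^{1/2}\{z+\Phi^{-1}(p)\}-z\Big]<p,$$
so the implication fails at sufficiently large finite effects.

*Part (c).* With unit total variances, raising $\rho_0^l$ by $\varepsilon$ adds $(N-1)\varepsilon/N$ to both $A_{ll}$ and $B_{ll}$, and changes no other entry. Formula (1) gives $\Omega^{\rm true}\preceq\Omega^{\rm plan}$, and Lemma 1 applies. ∎
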